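# Approximation under Every Gate Setting: A Three-Point Criterion, and a Log-Log Depth Law for ReLU–Sine Units

Claude

*Autonomous unpublished manuscript*

## Abstract

A gated unit mixes two activations through a gate $z\in[0,1]$. Existing approximation bounds for such units assume that the gates are set well. We ask whether one choice of weights can be accurate for *every* setting of the gates. For networks with skip connections and unrestricted real weights, we give three answers: 1) for continuous activations of at most linear growth, either all continuous functions on the cube can be approximated in this sense or only affine ones can, and a three-point condition decides which; ReLU–sine is universal, whereas ReLU–tanh is universal with binary gates but not with gates in $[0,1]$; 2) for ReLU–sine with gates in $[0,1]$, the least depth at which a non-affine Hölder function admits error $\varepsilon$ lies between $1-o(1)$ and $2+o(1)$ times $\log_3\log(1/\varepsilon)$, even at unlimited width; 3) deeper ReLU–sine networks of size $O(\varepsilon^{-d/(2\eta)}\log^2(1/\varepsilon))$ suffice for $\eta$-Hölder functions of $d$ variables, $0<\eta\le1$, and the exponent is optimal.

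## 1 Introduction

Activation functions need not be fixed before training. [Wu *et al.*, 2022] give each neuron a gate that interpolates between ReLU and the sine. To avoid a search through the $2^m$ binary states of $m$ neurons, they sample the gates from a rectified continuous Bernoulli ($Re\mathcal{CB}$) distribution and learn its parameters.

The resulting weights have to serve many networks. Every training step draws new gates, and prediction uses yet another gate vector. The approximation bounds, by contrast, concern a single favourable assignment of activations.

This suggests a question: *can the same weights approximate a target however the gates are set?* Neither answer is obvious. ReLU and sine are each universal. However, they agree only on a discrete set, and the gates can conspire to turn any disagreement into error. Averaging many neurons gives no protection against this.

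We call such approximation *gate-proof*. Throughout, skip connections are allowed and weights are arbitrary reals. **We make three contributions:**

- We characterize gate-proof universality for all pairs of continuous activations of at most linear growth. For binary gates, we characterize it when ReLU is paired with a bounded continuous activation that is affine on no interval. The criteria differ: a ReLU–tanh network can be accurate at all $2^m$ vertices of the gate cube even when accuracy on the whole cube is impossible.
- For ReLU–sine with gates in $[0,1]$, we show that no non-affine continuous function can be approximated arbitrarily well at bounded depth. For Hölder targets, we determine the necessary depth within an asymptotic factor of two.
- We show that gate-proof ReLU–sine networks attain, up to logarithms, the optimal size of ordinary ReLU networks on Hölder classes of exponent at most one.

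## 2 Related Work

One line of work lets the designer choose the activations. A continuous non-polynomial activation is universal with one hidden layer [Leshno *et al.*, 1993]. Combining ReLU with the sine improves approximation rates [Yarotsky and Zhevnerchuk, 2020], and learned mixtures enlarge the class represented at a fixed width [Wang *et al.*, 2026]. These results do not control the error after the activations are reassigned.

A second line treats random networks. [Foong *et al.*, 2020; Manita *et al.*, 2022] prove universal approximation under dropout, with small variance or with high probability. Their averaging idea applies to independent gates with a common distribution: approximate the target by one hidden layer with the mean activation, and replace each neuron by an average of many copies. Depth one therefore suffices for any success probability below one. We show that probability one requires unbounded depth. Worst-case guarantees are known for perturbed *inputs* [Wang *et al.*, 2022], but we know of no earlier universality criterion for adversarial gates.

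The closest mathematical results come from functional analysis. [de Leeuw and Katznelson, 1963] show that a closed, point-separating subspace of $C(K)$ containing the constants equals $C(K)$ if it is stable under composition with one non-affine continuous function. Our Theorem 1 is a set-valued counterpart. Its proof uses the extreme-measure method of [de Branges, 1959; Douglas, 1964]. [Nikodem and Wąsowicz, 1995] characterize when an affine function fits between two given functions. As we explain in Section 3.3, the obstruction to gate-proof universality is strictly weaker than that.

## 3 Gate-Proof Approximation

### 3.1 Gated Networks

Fix continuous functions $\bar\sigma,\tilde\sigma:\mathbb R\to\mathbb R$. The gated unit and its *band* are

$$\sigma_z=z\tilde\sigma+(1-z)\bar\sigma,\qquad \Sigma(t)=\{\sigma_z(t):0\le z\le1\}.$$

A network $F$ on $X=[0,1]^d$ has neurons $y_j=\sigma_{z_j}(t_j)$, $1\le j\le m$, where $t_j$ is affine in $(x,y_1,\dots,y_{j-1})$. Its output $F_z(x)$ is affine in $(x,y_1,\dots,y_m)$. The list $(x,y_1,\dots,y_m)$ produced by an input and a gate vector is a *run*. The *depth* is the largest number of neurons on a directed path. The *size* is the number of neurons plus the number of connections.

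### 3.2 Worst-Case Error

For $f\in C(X)$, put

$$\mathcal E(F,f)=\max_{z\in[0,1]^m}\|F_z-f\|_\infty .$$

Define $\mathcal E^{\rm bin}$ in the same way with $z\in\{0,1\}^m$.

A $Re\mathcal{CB}$ gate has support $[0,1]$ for every parameter $\rho\in(0,1)$. Hence $\mathcal E(F,f)\le\varepsilon$ holds exactly when the network with independent $Re\mathcal{CB}$ gates is almost surely $\varepsilon$-accurate. The guarantee then also holds for every other $\rho$ and for the gates used in prediction.

### 3.3 Jensen Ratios

**Definition 1 (Jensen Ratio).** *A number $\lambda\in(0,1)$ is a Jensen ratio of the pair $(\bar\sigma,\tilde\sigma)$ if, for all $a,b\in\mathbb R$,*

$$\Sigma\big(\lambda a+(1-\lambda)b\big)\cap\big(\lambda\Sigma(a)+(1-\lambda)\Sigma(b)\big)\ne\emptyset. \tag{1}$$

In this language, the theorem of Nikodem and Wąsowicz says that the band contains an affine function exactly when *every* $\lambda$ is a Jensen ratio. We will see that universality fails as soon as *one* is.

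## 4 Theoretical Framework

We first decide which pairs are universal, and then measure the cost for ReLU–sine. All proofs are in Section 5.

### 4.1 Approximation under Unrestricted Architectures

**Theorem 1 (Three-Point Criterion).** *Suppose that $\bar\sigma,\tilde\sigma$ are continuous and $|\bar\sigma(t)|+|\tilde\sigma(t)|\le C(1+|t|)$.*

*(i) If the pair has no Jensen ratio, then $\inf_F\mathcal E(F,f)=0$ for every $f\in C(X)$.*

*(ii) If $\lambda$ is a Jensen ratio, then every network $F$ and every $f\in C(X)$ satisfy*

$$\mathcal E(F,f)\ge\tfrac12\max_{x,x'\in X}\big|f(\lambda x+(1-\lambda)x')-\lambda f(x)-(1-\lambda)f(x')\big|.$$

*The right side is positive unless $f$ is affine.*

**Theorem 2 (Binary Gates).** *Let $\bar\sigma=\mathrm{ReLU}$, and let $\tilde\sigma$ be continuous, bounded, and affine on no nondegenerate interval. If $\bigcap_t\Sigma(t)=\emptyset$, then $\inf_F\mathcal E^{\rm bin}(F,f)=0$ for every $f\in C(X)$. Otherwise $\mathcal E^{\rm bin}(F,f)$ is always at least the uniform distance from $f$ to the affine functions.*

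**Corollary 1 (For Sine and Tanh).** *ReLU–sine has no Jensen ratio, so it is universal for $\mathcal E$. ReLU–tanh has the Jensen ratio $1/2$, but it is universal for $\mathcal E^{\rm bin}$.*

For example, take $f(x)=|2x-1|$. ReLU–tanh networks make $\mathcal E^{\rm bin}$ arbitrarily small. Yet each of them has $\mathcal E\ge1/2$, which is the error of the best constant.

### 4.2 Approximation under Depth and Size Constraints

Here the pair is ReLU–sine. For $0<\eta\le1$, let $Lip^\eta$ consist of the functions on $X$ with $|f|\le1$ and $|f(x)-f(x')|\le\|x-x'\|_\infty^\eta$. Asymptotics are as $\varepsilon\to0$, with constants depending on $d$ and $\eta$ unless indicated otherwise.

**Theorem 3 (Lower Bound for Depth).** *Every network $F$ of depth at most $L$, whatever its size, and every $f\in C(X)$ satisfy*

$$\mathcal E(F,f)\ge 12^{-3^L}\max_{x,x'\in X}\big|f(x)+f(x')-2f\big(\tfrac{x+x'}2\big)\big|.$$

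**Theorem 4 (Upper Bound for Depth).** *Every $f\in Lip^\eta$ has a network with $\mathcal E(F,f)\le\varepsilon$, size $\varepsilon^{-O(1)}$, and depth at most*

$$2\log_3\log(1/\varepsilon)+O(\log\log\log(1/\varepsilon)).$$

**Theorem 5 (Upper Bound for Size).** *There is an architecture of size $O(\varepsilon^{-d/(2\eta)}\log^2(1/\varepsilon))$ in which, for every $f\in Lip^\eta$, suitable weights give $\mathcal E(F,f)\le\varepsilon$.*

Theorems 3 and 4 together give the depth law.

**Corollary 2 (For Hölder Targets).** *If $f\in Lip^\eta$ is not affine, the least depth $L_f(\varepsilon)$ permitting $\mathcal E(F,f)\le\varepsilon$ satisfies*

$$\log_3\log(1/\varepsilon)-O_f(1)\le L_f(\varepsilon)\le(2+o(1))\log_3\log(1/\varepsilon).$$

The base 3 is the order to which $\sin t-\mathrm{ReLU}(t)$ vanishes as $t\downarrow0$. Theorem 4 and Corollary 2 also hold without skip connections (Section 5.4).

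The exponent in Theorem 5 is optimal. Setting $z=0$ gives a ReLU network, and ReLU architectures with $W$ weights cannot attain error $O(W^{-p})$ on $Lip^\eta$ for any $p>2\eta/d$ [Yarotsky and Zhevnerchuk, 2020, Theorem 3.2].

## 5 Proofs

### 5.1 The Three-Point Criterion

**Proof of Theorem 1(ii).** We build runs at $x$, $x'$ and $\lambda x+(1-\lambda)x'$, one neuron at a time, so that the third run is the $\lambda$-combination of the first two. If this holds before neuron $j$, it holds for the three values of $t_j$. By (1), three gate values make it hold for $y_j$.

The outputs then satisfy the same relation. Each is within $\mathcal E(F,f)$ of the target, which gives the bound.

If the maximum vanishes, restrict $f$ to a segment. The set where $f$ agrees with its chord is closed, contains the endpoints, and contains a point strictly between any two of its points. It is therefore the whole segment, so $f$ is affine. ∎

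**Proof of Theorem 1(i).**

*Step 1: an infinite network.* Choose affine forms $t_1,t_2,\dots$, with $t_j$ involving only $x,y_1,\dots,y_{j-1}$, so that every rational affine form in finitely many of the variables occurs. To do this, enumerate the forms and insert zero forms when a delay is needed.

Let $K$ be the set of all runs $(x,y_1,y_2,\dots)$. It is a continuous image of $X\times[0,1]^{\mathbb N}$, and is compact and metrizable in the product topology. Let $V\subset C(K)$ be the space of affine functions of finitely many coordinates. It contains the constants and separates points, and the $t_j$ are uniformly dense in it.

Each element of $V$ is the output of a finite network, and each run of that network extends to a point of $K$. So it suffices to show that $V$ is dense in $C(K)$. Suppose that it is not.

*Step 2: an extreme measure.* By the Hahn–Banach, Banach–Alaoglu and Krein–Milman theorems, the unit ball of signed measures annihilating $V$ has an extreme point $\mu$ of norm one. We claim that $V$ is $L^1(|\mu|)$-dense in

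$$\mathcal H=\Big\{g\in L^1(|\mu|):\int g\,d\mu=0\Big\}.$$

Let $h\in L^\infty(|\mu|)$ satisfy $\int vh\,d\mu=0$ for all $v\in V$. After subtracting a constant and rescaling, we may assume that $\int h\,d|\mu|=0$ and $|h|\le1$. The measures $(1\pm h)\mu$ then annihilate $V$ and have norm one. Extremality forces $h=0$. The original $h$ was therefore constant, and the claim follows from Hahn–Banach.

*Step 3: a Jensen ratio.* Let $K=K_+\cup K_-$ be a Hahn decomposition for $\mu$. Both parts have $|\mu|$-mass $1/2$, because $1\in V$. Suppose that $K_-$ splits into Borel sets $A,B$ of masses $\lambda/2$ and $(1-\lambda)/2$, with $0<\lambda<1$. We show that $\lambda$ is a Jensen ratio.

Given $a,b$, put $c=\lambda a+(1-\lambda)b$. The function $g$ with values $c,a,b$ on $K_+,A,B$ belongs to $\mathcal H$. Choose $t_{j_n}\to g$ in $L^1(|\mu|)$. Continuity and linear growth give, for each $\delta>0$,

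$$\operatorname{dist}(y_{j_n},\Sigma(g))\le\delta+C_\delta|t_{j_n}-g|\quad\text{on }K.$$

The sets $\Sigma(t)$ are compact intervals. Along a subsequence, the $|\mu|$-averages of $y_{j_n}$ over $K_+,A,B$ therefore converge to points $s_c\in\Sigma(c)$, $s_a\in\Sigma(a)$ and $s_b\in\Sigma(b)$. Since $\int y_{j_n}\,d\mu=0$, we obtain $s_c=\lambda s_a+(1-\lambda)s_b$. This is (1).

The same argument applies to a splitting of $K_+$. As there is no Jensen ratio, neither part can be split. Hence $\mu=(\delta_p-\delta_q)/2$ for two distinct points $p,q$. This is impossible because $V$ separates points. ∎

### 5.2 Binary Gates and Examples

**Proof of Theorem 2.** Suppose first that $c\in\bigcap_t\Sigma(t)$. For a given $x$, draw the binary gates successively so that each $y_j$ has conditional mean $c$. The mean output is an affine function of $x$, and it is within $\mathcal E^{\rm bin}(F,f)$ of $f$.

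Now suppose that the intersection is empty. Repeat Steps 1–3 with gates in $\{0,1\}^{\mathbb N}$. If $V$ is not dense, we obtain $\mu$ as before, and each splitting of $K_\pm$ still yields a Jensen ratio.

*Infinite support.* If $\mu$ has infinite support, there are Jensen ratios $\lambda_n\to0$. For $c<b$, apply (1) with $a_n=b-(b-c)/\lambda_n\to-\infty$. The sets $\Sigma(a_n)$ remain bounded, so in the limit $\Sigma(c)\cap\Sigma(b)\neq\emptyset$. Pairwise intersecting compact intervals have a common point, a contradiction.

*Finite support.* Otherwise $\mu$ has nonzero masses $c_1,\dots,c_k$, where $k\ge3$ because $V$ contains the constants and separates points. Now $\mathcal H=\{t\in\mathbb R^k:\sum c_it_i=0\}$. Approximate any $t\in\mathcal H$ by Step 2, and pass to a subsequence on which the gate choices at the $k$ atoms are constant. This shows that the closed sets

$$\mathcal H_z=\Big\{t\in\mathcal H:\sum_i c_i\sigma_{z_i}(t_i)=0\Big\},\qquad z\in\{0,1\}^k,$$

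cover $\mathcal H$.

If $z\ne0$, say $z_1=1$, then $\mathcal H_z$ has empty interior in $\mathcal H$. Indeed, perturb an interior point by $(p/c_1,\,q/c_2,\,-(p+q)/c_3,\,0,\dots,0)$. The increments of the three affected terms give an identity $\phi_1(p)+\phi_2(q)=\phi_3(p+q)$ for small $p,q$, with each $\phi_i$ continuous and $\phi_i(0)=0$. Setting $p=0$ or $q=0$ shows that the $\phi_i$ coincide near zero. They are thus additive, and hence linear, near zero. This makes $\tilde\sigma$ affine on an interval, which is excluded.

It follows that $\mathcal H_0=\mathcal H$. But two of the masses, say $c_1,c_2$, have the same sign. The point $(1/c_1,-1/c_2,0,\dots,0)\in\mathcal H$ has exactly one positive coordinate, so it is not in $\mathcal H_0$. ∎

**Proof of Corollary 1.** For the sine, symmetry lets us assume $\lambda\ge1/2$.

- If $\lambda>1/2$, take $a=\pi(1-\lambda)/\lambda\in(0,\pi)$ and $b=-\pi$. The first set in (1) is $\{0\}$, and the second contains only positive numbers.
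- If $\lambda=1/2$, take $a=\pi/2$ and $b=-3\pi/2$. The first set is $[-1,0]$, and the second lies in $[1/2,\infty)$.

For tanh, we have $\Sigma(t)=[\tanh t,\,t_+]$, where $t_+=\mathrm{ReLU}(t)$. Since tanh is odd, increasing and 1-Lipschitz,

$$\frac{\tanh a+\tanh b}{2}\le\Big(\frac{a+b}{2}\Big)_+\le\frac{a_++b_+}{2}.$$

So $1/2$ is a Jensen ratio. Finally, $\Sigma(0)\cap\Sigma(1)=\emptyset$, so Theorem 2 applies. ∎

### 5.3 The Depth Lower Bound

Three runs can no longer be kept in an affine relation. We instead maintain an *integer* relation among a growing list of runs. Integrality allows us to reduce the neurons' arguments modulo $\pi$.

**Proof of Theorem 3.** Let $\Delta(t)=\sin t-t_+$, so that $\sigma_z(t)=t_++z\Delta(t)$. Let $\langle t\rangle\in(-\pi/2,\pi/2]$ be the residue of $t$ modulo $\pi$. Then

$$|\langle t\rangle|^3\le7|\Delta(t)|,\qquad |t_+-\langle t\rangle|\le6|\Delta(t)|. \tag{2}$$

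For $t<0$, use $|\Delta(t)|\ge\frac2\pi|\langle t\rangle|$. For $0\le t\le\pi/2$, use $\langle t\rangle=t$ and $t-\sin t\ge t^3/7$. For $t>\pi/2$, use $|\Delta(t)|\ge t-1>0.57$ and $t+\pi/2\le6(t-1)$.

The *level* of a neuron is the largest number of neurons on a path ending at it. Fix $x,x'$. For each $\ell\le L$, we construct a finite list of runs $r$ through the levels at most $\ell$, with integer weights $c_r$, such that:

- (a) the runs have inputs $x$, $x'$ and $(x+x')/2$, with total weights $1$, $1$ and $-2$;
- (b) $\sum_rc_ry_j(r)=0$ for every neuron $j$ of level at most $\ell$.

Write $S_\ell=\sum_r|c_r|$. We start with the three inputs, so $S_0=4$.

Suppose the list is built for $\ell$, with $S=S_\ell\ge4$. Consider a neuron $j$ of level $\ell+1$, and let $t_r$ be its argument in run $r$. By (a) and (b), $\sum c_rt_r=0$. Hence

$$Q:=\sum_rc_r\langle t_r\rangle\in\pi\mathbb Z.$$

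Put $N=\sum_r|c_r||\Delta(t_r)|$. Hölder's inequality and (2) give $|Q|^3\le7S^2N$. Since $Q\in\pi\mathbb Z$, we have $|Q|\le|Q|^3/\pi^2\le S^2N$. Using (2) again,

$$\Big|\sum_rc_r(t_r)_+\Big|\le|Q|+6N\le RN,\qquad R:=2S^2.$$

There are therefore $\theta_{j,r}\in[-1,1]$ with

$$\sum_rc_r\big[(t_r)_++R\,\theta_{j,r}\Delta(t_r)\big]=0. \tag{3}$$

Now extend each run $r$ in three ways, treating all neurons $j$ of level $\ell+1$ simultaneously. The three extensions use the gates $0$, $(\theta_{j,r})_+$ and $(-\theta_{j,r})_+$. They receive the integer weights $c_r$, $Rc_r$ and $-Rc_r$, respectively. These weights sum to $c_r$, so the old relations persist. By (3), the new neurons satisfy (b).

The number of neurons has played no role, and $S_{\ell+1}=(1+4S_\ell^2)S_\ell$. Thus $3S_{\ell+1}\le(3S_\ell)^3$, and $S_L\le12^{3^L}$. The weighted sum of the outputs over the final list is zero. By (a),

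$$\big|f(x)+f(x')-2f\big(\tfrac{x+x'}2\big)\big|\le S_L\,\mathcal E(F,f).\qquad∎$$

### 5.4 Gate-Proof Building Blocks

From now on, each occurrence of $\sigma$ is a ReLU–sine neuron with its own gate. Every estimate holds for all gate values.

If $|y|\le B$, then $\sigma(\tau(y+B))/\tau-B\to y$ uniformly as $\tau\to0$. This is the near-identity device used, for example, by [Kidger and Lyons, 2020]. All signals in a fixed network are bounded on the compact set of inputs and gates. We may therefore use identity nodes, count them as neurons, and replace them at the end with arbitrarily small error. Chains of such nodes also remove skip connections without increasing the depth.

We also need a version that stays bounded on all of $\mathbb R$. Adapting the squashing composition of [Wang *et al.*, 2022], set

$$D_\tau(t)=2-\tau^{-1}\sigma\big(4\tau-\sigma(\tau(t+2))\big),\qquad 0<\tau\le\tfrac14.$$

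For $|t|\le2$, both arguments lie in $[0,4\tau]$. For arbitrary $t$, the inner neuron is at least $-1$, so the outer one lies in $[-1,2]$. Hence

$$D_\tau(t)=t+O(\tau^2)\ \text{ on }[-2,2],\qquad |D_\tau|=O(1/\tau)\ \text{ on }\mathbb R. \tag{4}$$

**Lemma 1 (Step).** *For $0<\delta,\varepsilon\le1/16$, there is a network $H$ with $-\varepsilon\le H\le1+\varepsilon$ on $[-1,1]$ and*

$$|H(t)-\mathbf 1[t>0]|\le\varepsilon\qquad(\delta\le|t|\le1).$$

*Its depth is $O(\log\log\frac1\delta+\log\log\frac1\varepsilon)$, and its size is $O(\log\frac1\delta+\log\log\frac1\varepsilon)$.*

**Proof.** *Stage 1: a rough sign.* Let $\kappa=1/20$ and $s=\operatorname{sign}t$. Let $g$ be the continuous odd function that is $0$ on $[0,1/4]$, is $1$ on $[1/2,\infty)$, and is linear in between. Fix $D=D_\tau$ with error at most $1/160$ on $[-2,2]$, and let $B\ge4$ bound $|D|$. By Corollary 1, a fixed network $G$ approximates $g$ within $1/40$ on $[-B,B]$.

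Say that a signal $v$ *covers* $[a,b]$ if, for $|t|\le1$:

- $|v|\le1+\kappa$ always;
- $sv\ge-\kappa$ when $|t|\le2^{-a}$;
- $sv\ge1-\kappa$ when $2^{-b}\le|t|\le2^{-a}$.

The signal $G(D(2^at))$ covers $[a,a+1]$.

Suppose that $v$ covers $[a,b]$ and $v'$ covers $[b,c]$. Put $u=2v+v'$, so $|u|\le4$. If $2^{-b}\le|t|\le2^{-a}$, then $su\ge1-3\kappa$. If $|t|\le2^{-b}$, then $su\ge-3\kappa$, and $su\ge1-3\kappa$ if also $|t|\ge2^{-c}$. Thus $G(u)$ covers $[a,c]$.

Let $J=\lceil\log_2(1/\delta)\rceil$. A balanced tree of size $O(J)$ and depth $O(\log J)$ covers $[0,J]$. Its output satisfies

$$|v|\le1+\kappa\quad(|t|\le1),\qquad sv\ge1-\kappa\quad(\delta\le|t|\le1). \tag{5}$$

*Stage 2: restoration.* Sinusoidal error correction is familiar in analog computation [Graça *et al.*, 2005]. Here the same map must work with either activation. Consider

$$T_z(y)=y-\sigma_z(y-\pi)=(1-z)\min(y,\pi)+z(y+\sin y).$$

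It is nondecreasing and fixes $\pm\pi$. For $0\le e\le1$, it satisfies

$$T_z(\pi+e)\le\pi+e^3/6,\qquad T_z(-\pi-e)\ge-\pi-e.$$

One *round* applies $T_z$ and then the mirror image $y\mapsto-T_{z'}(-y)$. A round preserves $[-\pi,\pi]$ and maps $\pm[\pi,\pi+e]$ into $\pm[\pi,\pi+e^3/6]$. With identity nodes placed in parallel, it has constant size and depth two.

Start from $y=\pi v/(1-\kappa)$. By (5), $|y|\le\pi+1$, and $sy\ge\pi$ when $|t|\ge\delta$. After $n$ rounds, the excess of $|y|$ over $\pi$ is at most $6^{-3^{n-1}}$. Take $n=\log_3\log(1/\varepsilon)+O(1)$ and output $(y+\pi)/(2\pi)$. ∎

**Lemma 2 (ReLU).** *ReLU on $[-1,1]$ has gate-proof $\varepsilon$-approximations (a) of depth $O(\log\log\frac1\varepsilon)$ and size $\varepsilon^{-O(1)}$, and (b) of size $O(\log^2\frac1\varepsilon)$.*

**Proof.** (a) Let $h=1/n$. Take $H$ with margin $\delta=h/4$ and accuracy $h$, and form

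$$h\sum_{i=1}^nH\big((t-ih)/2\big). \tag{6}$$

At most one argument falls inside the margin, and the exact staircase is within $h$ of ReLU. The error is at most $4h$.

(b) Let $h_i=\frac13(\frac23)^i$. Take $H$ with margin $h_n/12$ and accuracy $h_n/4$. Set $y_0=t$ and

$$y_{i+1}=y_i+h_iH\big(-(y_i+\tfrac32h_i)/3\big),\qquad 0\le i<n.$$

We compare this with a sequence $\hat y_0=t$, $\hat y_{i+1}=\hat y_i+h_ib_i$, where $b_i\in[0,1]$ is within $h_n/4$ of the $i$-th value of $H$. Since $\sum h_i\le1$, we have $|y_i-\hat y_i|\le h_n/4$.

Inductively, $|\hat y_i|\le1$, so the argument of $H$ lies in $[-1,1]$. We can choose $b_i=1$ when $\hat y_i\le-2h_i$, and $b_i=0$ when $\hat y_i\ge-h_i$. If $t\ge0$, then $\hat y_i=t$ throughout. If $t<0$, then $\hat y_i\in[-3h_i,0]$ implies $\hat y_{i+1}\in[-2h_i,0]=[-3h_{i+1},0]$.

Thus $|y_n-t_+|\le4h_n$. We need $n=O(\log\frac1\varepsilon)$ steps, each of size $O(\log\frac1\varepsilon)$. ∎

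*Simulating ReLU networks.* Consider a ReLU network of size $W$ and depth $L$ whose weights, biases and inputs are bounded by $B\ge2$. Its signals and its amplification of errors are both at most $(WB)^{O(L)}$. Replacing each neuron by a rescaled gate-proof ReLU of accuracy $\varepsilon(WB)^{-CL}$, for a large constant $C$, therefore simulates it with error $\varepsilon$.

### 5.5 The Upper Bounds

**Proof of Theorem 4.** We first make Stage 1 of Lemma 1 shallower. With its notation, for $0\le a\le J$, put

$$w_a=D(2^at),\qquad p_a=g(w_a),\qquad r_a=\Big(1-\sum_{i<a}|p_i|\Big)_+,$$

and define

$$u=\sum_{a=0}^J\max\big(-r_a,\min(p_a,r_a)\big).$$

The $a$-th summand has absolute value $r_a-r_{a+1}$, with $r_{J+1}$ given by the same formula. Hence $|u|\le1$.

If $\delta\le|t|\le1$, let $a^*\le J$ be the first index with $|2^{a^*}t|\ge1$. For $a\le a^*$, we have $|2^at|\le2$, so $sp_a\ge0$. Also $p_{a^*}=s$. The later summands therefore vanish, and $u=s$.

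As a function of the bounded signals $w_a$, the quantity $u$ is a ReLU network of constant depth, size $O(J^2)$ and bounded weights. Simulating it within $\kappa$ by Lemma 2(a) yields (5) at depth $O(\log\log J)$. Follow this with Stage 2 and use the resulting step in (6). We obtain a gate-proof ReLU of accuracy $\varepsilon'$, size $(1/\varepsilon')^{O(1)}$, and depth

$$2\log_3\log(1/\varepsilon')+O(\log\log\log(1/\varepsilon')).$$

Finally, $f$ is within $\varepsilon/2$ of a one-hidden-layer ReLU network whose size and coefficients are $\varepsilon^{-O(1)}$. To see this, extend $f$ evenly and periodically in each variable, and take a Fejér mean of degree $\varepsilon^{-O(1)}$. Each of its terms is a sinusoidal ridge function with a bounded coefficient. Interpolate each term linearly at $\varepsilon^{-O(1)}$ equally spaced knots. Simulating this network with $\varepsilon'=\varepsilon^{O(1)}$ proves the theorem. ∎

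**Proof of Theorem 5.** We use bit extraction [Bartlett *et al.*, 1998; Yarotsky, 2018] with a Cantor code [Siegelmann and Sontag, 1995]. It is affordable because exponentially accurate bits cost only logarithmic size in Lemma 1. It suffices to reach error $O(\varepsilon)$.

*Shifted grids.* Let $N\asymp\varepsilon^{-1/\eta}$ be a power of two, and let $\gamma=1/(4(d+1))$. We use the standard system of $d+1$ shifted grids. For $0\le j\le d$, put

$$u^j=Nx+\tfrac j{d+1}(1,\dots,1),\qquad r_j(x)=\min_i\operatorname{dist}(u^j_i,\mathbb Z).$$

Each coordinate is at distance less than $2\gamma$ from $\mathbb Z$ for at most one $j$. Hence every $x$ has some $j$ with $r_j(x)\ge2\gamma$.

*Exact lookup.* Fix $j$ and assume $r_j(x)\ge\gamma$. Successive comparisons give the binary digits of $\lfloor u^j\rfloor$. Split these digits into two halves, forming integers $\alpha,\beta\in[0,P)$ with $P=O(N^{d/2})$. For each cell $(\alpha,\beta)$ that meets $X$, store a value of $f$ on that cell, rounded to $q=O(\log N)$ bits.

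Comparisons with half-integers give all the indicators $\mathbf 1[\alpha=i]$ and $\mathbf 1[\beta=i]$. Encode the $Pq$ bits of row $i$ as $c_i=\sum_{l=1}^{Pq}2b_{i,l}3^{-l}$, and form $c=\sum_ic_i\mathbf 1[\alpha=i]$. The iteration

$$b=\mathbf 1[c>1/2],\qquad c\leftarrow3c-2b$$

reads the row, with $c$ always in $[0,\frac13]\cup[\frac23,1]$. For a bit $b$ belonging to column $i$, compute $\mathbf 1\big[b+\mathbf 1[\beta=i]>\frac32\big]$. An affine combination of these results is within $O(\varepsilon)$ of $f(x)$.

*Gate-proof lookup.* This computation has $O(Pq)$ comparisons, identity nodes and connections. Rescale each comparison so that its argument lies in $[-\frac12,\frac12]$. Its absolute value is then at least $N^{-O(1)}$. The affine operations amplify errors in the bits by at most $3^{Pq}N^{O(1)}$.

Replace each comparison using Lemma 1, with half the available margin and accuracy $3^{-Pq}N^{-C}$. For large $C$, induction shows that every bit is computed to this accuracy. Each replacement has size $O(\log N)$, so the total is $O(N^{d/2}\log^2N)$.

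Pass the result through $D_\varepsilon$ and call it $A_j$. By (4), $A_j=f+O(\varepsilon)$ where $r_j\ge\gamma$. Moreover, $|A_j|\le\Lambda-1$ everywhere, for some $\Lambda=O(1/\varepsilon)$.

*Combining the grids.* Consider

$$\max_{0\le j\le d}\Big(A_j-\Lambda\,(2-r_j/\gamma)_+\Big). \tag{7}$$

A term with $r_j<\gamma$ is at most $-1\le f$. Every other term is at most $f+O(\varepsilon)$. A term with $r_j\ge2\gamma$ equals $f+O(\varepsilon)$. So (7) is within $O(\varepsilon)$ of $f$.

The distances defining $r_j$ are computed by $O(\log N)$ iterations of the tent map. Thus (7) is a ReLU network in $(x,A_0,\dots,A_d)$ of size $O(\log N)$, with weights $N^{O(1)}$. Simulating it by Lemma 2(b) adds size $O(\log^5N)$, which is absorbed in the bound. ∎

## 6 Conclusion

For ReLU–sine units, approximation does not require finding good gates: suitable weights are accurate for all of them. This costs only logarithmic factors in size relative to ReLU networks, but it forces the depth to grow like $\log\log(1/\varepsilon)$. For general pairs of at most linear growth, a three-point condition decides whether such weights exist.

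These are existence results in exact arithmetic, and they do not show that training finds such weights. We have not closed the factor of two in Corollary 2. The proof of Theorem 3 also uses fractional gates, and we do not know whether bounded depth suffices for binary ones.
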